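# LOCAL LEAVING RULES FOR THE NETWORK SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

A rule for choosing the leaving edge in the simplex method for the transshipment problem is called local if it sees only the pivot cycle, with its flows, its costs and its vertex nearest the root. Cunningham's rule for strongly feasible bases is local. We show that it is essentially the only local rule which prevents cycling when the entering edge is arbitrary. Precisely, suppose that every problem on a strongly connected graph, with parallel edges allowed, has an initial basis, independent of the costs, from which a given local rule cannot cycle. Then, up to reversal of all edges, the rule agrees with Cunningham's at every strongly feasible basis. No local rule prevents cycling from every feasible basis, but one further bit of information is enough. We also characterize, by means of perturbations, the non-cycling rules which see the whole tree but ignore costs and do not distinguish parallel edges.

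## 1. Introduction

We consider the transshipment problem

$$\min\ cx \quad \text{subject to} \quad Ax=b,\quad x\ge 0, \tag{1}$$

where $A$ is the incidence matrix of a connected directed graph $G$ with vertex-set $V$, and $b_v$ is the demand at $v$. Parallel edges are allowed, and a root $r\in V$ is fixed. All leaving rules in this paper are deterministic and have no memory. The entering edge may be any edge of negative reduced cost.

The simplex method for (1) can cycle [9, 5]. Cunningham [4] prevented this by two refinements, found independently for assignment problems in [2]. The initial basis is strongly feasible, and the leaving edge is the first candidate met in going round the pivot cycle from its vertex nearest $r$. The method does not restrict the entering edge, as Bland's [3] does, and does not refer back to the initial basis, as the lexicographic method [7] does. Cunningham also proved that it is equivalent to a perturbation of $b$.

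We ask how much of this design is forced. Could another rule of the same kind have been used, perhaps with other initial bases? Could a better rule make the initialization unnecessary? Must a successful rule be a perturbation?

The earlier negative results known to us concern single rules. The closest is that of Cunningham and Klincewicz [6], who showed that one variant of the method of [4] cycles. For general linear programs, Hall and McKinnon [10] give small examples of cycling when ties are broken by the largest pivot. Recent work treats whole classes of rules on non-degenerate programs [8], or controls degeneracy through both the entering and the leaving variable [13].

Here we treat all *local* rules, which are arbitrary functions of the pivot cycle with its flows, costs and vertex nearest $r$. Section 3 shows that a local rule which can always be safely initialized, independently of the costs, is Cunningham's on strongly feasible bases, up to reversal of all edges. Section 4 shows that no local rule can dispense with initialization, even on simple graphs and even if it sees the names of the vertices. It also gives a rule which does so, using one bit from outside the cycle. Section 5 gives a converse to the perturbation theorem of [4] for rules which depend only on the shape of the tree and the ends of the entering edge. Upper bounds are discussed in Section 6.

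## 2. Preliminaries

We write $uv$ for an edge with tail $u$ and head $v$. For $S\subseteq V$, let $\chi(S)$ be its incidence vector and let $b(S)=\sum_{v\in S}b_v$. Every demand vector is understood to have sum zero.

A basis is a spanning tree $T$. For $f\in T$, let $S(T,f)$ be the vertex-set of the component of $T-f$ containing the head of $f$. The basic solution is given by

$$x_f=b(S(T,f)), \tag{2}$$

and $T$ is *feasible* if these numbers are non-negative. The node numbers $\pi$ are determined, up to an additive constant, by $\pi_v-\pi_u=c_{uv}$ for $uv\in T$. An edge $e=uv$ may enter if $\bar c_e=c_e+\pi_u-\pi_v<0$.

Traverse the cycle $C(T,e)$ of $T+e$ in the direction of $e$. If it has no reverse edge, the algorithm stops. Otherwise let $\theta$ be the least flow on a reverse edge, and let $F$ be the set of reverse edges with flow $\theta$. A *pivot* replaces $T$ by $\hat T=T+e-f$ for some $f\in F$. It is *degenerate* if $\theta=0$, and *forced* if it is degenerate and $|F|=1$. The new node numbers are

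$$\hat\pi=\pi+\bar c_e\,\chi(S(T,f)). \tag{3}$$

A leaving rule *cycles from* $T$ if some choice of entering edges gives an infinite sequence of pivots starting at $T$. In such a sequence a basis recurs, and the pivots between its occurrences are degenerate.

The *apex* of $C(T,e)$ is its vertex nearest $r$ in $T$. Traverse the cycle from the apex in the direction of $e$. The *first rule*, which is rule (v) of [4], chooses the first member of $F$ encountered. The *last rule*, which is the form used in [1], chooses the last.

A *zero edge* is an edge of $T$ with flow zero. It is *outward* or *inward* according as it is directed away from or toward $r$. A feasible basis is *strongly feasible* if all its zero edges are outward, and *co-strongly feasible* if all are inward. Reversing every edge and negating $b$ exchanges these two notions, and exchanges the first and last rules.

**Proposition 1** (Cunningham). *The first rule does not cycle from a strongly feasible basis. At such a basis, its choice is the only member of $F$ whose removal gives a strongly feasible basis. If $G$ is strongly connected, a strongly feasible basis exists.*

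The first statement is Theorem 1 of [4]. The others follow from Lemma 1 of [4], that the first rule preserves strong feasibility, and Theorem 3 of [4], that the strongly feasible bases are the feasible bases of a non-degenerate perturbed problem.

We construct examples by choosing the pivots first and the costs afterwards. The *shape* of a basis is the set of ordered pairs (tail, head) of its edges. Flows, apexes and the sets $F$ depend only on shapes.

A *script* is a sequence $T_0,\dots,T_k$ of feasible shapes in which step $i$ enters a pair $e_i$ and removes a member $f_i$ of the corresponding set $F$. The *cut* of the step is $S_i=S(T_{i-1},f_i)$. We allow $e_i=f_i$. Such a step, a *renewal*, replaces a tree edge by a parallel one and involves no choice. A script is *closed* if $k\ge1$ and $T_k=T_0$.

**Proposition 2.** *Given a script, weights $\delta_i>0$ and any $\pi^0\in\mathbb R^V$, put $\pi^i=\pi^{i-1}-\delta_i\chi(S_i)$. Give each edge $uv$ of $T_0$ the cost $\pi^0_v-\pi^0_u$, and give step $i$ its own edge $e_i=uv$ of cost $\pi^i_v-\pi^i_u$. Then the script is a sequence of pivots, with reduced costs $-\delta_i$ and node numbers $\pi^i$. If $T_k=T_j$ and $\pi^k-\pi^j$ is a constant vector for some $j<k$, then steps $j+1,\dots,k$ can be repeated indefinitely.*

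**Proof.** The set $S_i$ contains the head of $e_i$ but not its tail, so the first claim follows from (3) by induction. The second holds because reduced costs depend on the basis only through its node numbers.

**Proposition 3.** *Let $\mathcal R$ be a set of shapes and let $y\in\mathbb R^V$. Suppose that $d\cdot y=0$ for every demand vector $d$ for which all members of $\mathcal R$ are feasible. Then there are numbers $\mu(T,f)\ge0$ such that*

$$y+\sum_{T\in\mathcal R}\ \sum_{f\in T}\mu(T,f)\,\chi(S(T,f))$$

*is a constant vector.*

This is Farkas' lemma, in view of (2). We apply it to a closed script, with $y=\sum\delta_i\chi(S_i)$. Inserting a renewal of weight $\mu(T,f)$ at an occurrence of $T$, for each positive $\mu(T,f)$, then makes the script repeatable.

## 3. Local rules

**Definition 1.** The *picture* of a pivot is the cycle $C(T,e)$, with $e$ and the apex marked, and with the direction, flow and cost of each edge. A leaving rule is *local* if its choice depends only on the picture, up to isomorphism.

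**Theorem 1.** *For a local rule $\rho$, the following are equivalent.*

(a) *For every strongly connected $G$ (parallel edges allowed), every root and every $b$, there is a feasible basis from which $\rho$ does not cycle for any $c$.*

(b) *Either $\rho$ agrees with the first rule at every strongly feasible basis, or it agrees with the last rule at every co-strongly feasible basis.*

The proof begins with pivots on triangles of zero flow. Of these,

$$\{uv,uw\}\to\{uv,vw\}\qquad\text{and}\qquad\{uw,vw\}\to\{uv,vw\}$$

are forced. When $uw$ enters against the path $\{uv,vw\}$, there are two possibilities:

$$\{uv,vw\}\xrightarrow{O}\{uv,uw\},\qquad \{uv,vw\}\xrightarrow{I}\{uw,vw\}. \tag{4}$$

Call this triangle *standard* if $c_{uv}=c_{vw}=0$ and $c_{uw}=-1$. The *type* of a local rule is the word $\tau=\tau_1\tau_2\tau_3$, in the letters $O$ and $I$, which lists its choices on the standard triangle with apex $u$, $v$, $w$ respectively. Reversing all edges reverses this word and exchanges the two letters. Up to reversal, the type is therefore one of

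$$IOO,\quad IIO,\quad OIO,\quad OII,\quad OOO.$$

A *$\tau$-script* is a script in which each step is either forced or is a move (4) on zero edges, made as $\tau$ prescribes for its apex. In the following three $\tau$-scripts, $p$ is the vertex nearest the root and unmarked arrows are forced.

$$\{py,pz\}\to\{py,yz\}\xrightarrow{I}\{pz,yz\}\to\{yp,pz\}\qquad\text{if }\tau_1=I; \tag{5}$$

$$\{yp,zp\}\to\{yz,zp\}\xrightarrow{O}\{yz,yp\}\to\{yp,pz\}\qquad\text{if }\tau_3=O; \tag{6}$$

$$\{yp,pz\}\xrightarrow{I}\{yz,pz\}\to\{py,yz\}\xrightarrow{O}\{py,pz\}\qquad\text{if }\tau_1\tau_2=OI. \tag{7}$$

**Definition 2.** Consider a rooted shape with all demands zero. It is a *trap* for $\tau$ if a $\tau$-script leads from it to a closed $\tau$-script whose shapes are simultaneously feasible for no demand vector $d\neq0$. A larger shape *contains* the trap if the trap is a subtree of zero edges whose vertex nearest $r$ is the root of the trap.

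**Lemma 1.** *The following are traps.*

(i) *For $IOO$ and $IIO$: any star with three leaves, rooted at its centre.*

(ii) *For $OIO$ and $OII$: the shape $\{vp,vw,vz\}$, rooted at $p$.*

(iii) *For $OOO$: the shape $\{qp,vp,vw,vz\}$, with any root.*

**Proof.** In each case, let $d$ be a demand vector for which all shapes of the closed script are feasible.

(i) By (5) and (6), when two edges of the star are both outward or both inward, either can be turned round. So we can reach a star having edges of both kinds, and the six such stars lie on a closed $\tau$-script. The edge at any leaf $y$ is outward in one of them and inward in another. Hence $d_y=0$ by (2), and $d=0$.

(ii) We have the $\tau$-script

$$\begin{aligned}\{vp,vw,vz\}&\to\{wp,vw,vz\}\to\{wp,vw,wz\}\xrightarrow{I}\{wp,vz,wz\}\\&\to\{wp,wv,vz\}\xrightarrow{O}\{wp,wv,wz\},\end{aligned}$$

in which both marked steps have apex $w$. Repeating it with $v$ and $w$ exchanged closes it. The first shape gives $d_p,d_w,d_z\ge0$ and the last gives $d_v\ge0$. Hence $d=0$.

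(iii) For $j\in\{p,w,z\}$ and $i\in\{q,v\}$, let $B(j,i)$ consist of $qj$, $vj$ and the edges from $i$ to the other two of $p,w,z$. The given shape is $B(p,v)$. The script

$$\{qp,vp,vw\}\to\{qp,vp,pw\}\xrightarrow{O}\{qp,vp,qw\},$$

applied to $w$ and then to $z$, leads from $B(p,v)$ to $B(p,q)$. The script

$$\{qp,vp,vw\}\to\{qp,wp,vw\}\to\{qw,wp,vw\}\xrightarrow{O}\{qw,vp,vw\}$$

leads from $B(p,v)$ to $B(w,v)$. The apex plays no part for this type, so by symmetry all six shapes $B(j,i)$ lie on a closed $\tau$-script. They give $d_j\ge0$ and $d_j+d_i\ge0$ for all $j$ and $i$. Since

$$(d_p+d_q)+(d_w+d_v)+d_z=0,$$

we have $d_z=0$. Similarly $d_p=d_w=0$, and then $d=0$. The lemma is proved.

A rule of type $\tau$ need not obey $\tau$ on triangles which are not standard. We overcome this with the following device. A *port* at $v$ is a new vertex $v'$ of demand $1$, joined by a new tree edge $vv'$, the demand at $v$ being lowered by $1$. The edge $vv'$ has flow $1$, and no other flow changes.

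To *expand* a step (4), add new ports $u',v',w'$ at $u,v,w$ and replace the step by five steps, each of weight $1$. The first enters $u'v'$ in place of $uv$. The second enters $v'w'$ in place of $vw$. The third makes the original move, $O$ or $I$, on $\{u'v',v'w'\}$. The last two replace the resulting edges by the corresponding edges on $u,v,w$.

**Lemma 2.** *Let a $\tau$-script, possibly interrupted by some extra steps of prescribed weights, end in a shape containing a trap for $\tau$. Then it can be continued, expanded and weighted so that the following holds for every choice of $\pi^0$ on the original vertices. With suitable values of $\pi^0$ on the ports, Proposition 2 gives an infinite sequence of pivots, all of which, apart from the extra steps, obey every local rule of type $\tau$.*

**Proof.** Continue by the scripts of Definition 2 on the vertex-set $K$ of the trap. Expand each step (4), using different ports for different steps, and give weight $1$ to all steps not yet weighted.

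During the closed part, every vertex outside $K$ stays attached to one fixed vertex of $K$, and no cut separates it from that vertex. Apply Proposition 3 on $K$, where its hypothesis holds for every $y$. It supplies renewals of edges of the trap's shapes which make the closed part repeatable. These renewals are forced.

In each step of an expansion except the third, the cycle contains exactly one zero edge of the tree, as a reverse edge. So these four steps are forced. In the third step the cycle is the triangle on $u',v',w'$, and its apex is the port at the apex of the original step.

Choose $\pi^0$ on these three ports so that their node numbers are equal just before the third step. Then $u'v'$ and $v'w'$ have cost $0$, and $u'w'$ has cost $-1$. Thus the triangle is standard, and the lemma follows.

The *blocks* of a basic solution are the components of the spanning subgraph formed by the edges of positive flow. Choose a representative in each block, taking $r$ in its own. If we enter an edge which joins the same two blocks as a zero edge, in the same direction, then the step is forced and that zero edge leaves. Thus the ends of a zero edge can be moved freely within their blocks.

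**Lemma 3.** *From any feasible shape $T$, a $\tau$-script leads to a shape whose zero edges form a star on the representatives, with centre $r$. If $T$ has an outward zero edge, then so does the star.*

**Proof.** First move the ends of all zero edges to representatives. If they do not form a star at $r$, there is a path $r,y,z$ of two zero edges. If these edges have a common head or a common tail, make the forced step

$$\{ry,zy\}\to\{zr,ry\}\qquad\text{or}\qquad\{yr,yz\}\to\{yr,rz\}.$$

If they form a directed path, make the move (4) prescribed by $\tau$. This gives two edges with a common head or tail, at $r$ or at $z$. If it is at $z$, follow it by the forced step above, with $y$ and $z$ exchanged.

In all cases the degree of $r$ increases by one, and every other zero edge remains outward or inward as before. The two resulting edges are both inward only if we began with $\{zy,yr\}$, whose edges are both inward. Repetition proves the lemma.

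**Proof of Theorem 1.** Proposition 1 and reversal show that (b) implies (a).

Suppose that (b) fails. By Proposition 1, there is a problem $P_1$, with root $r_1$, in which $\rho$ pivots from a strongly feasible basis $T_1$ to a basis $\hat T_1$ having an inward zero edge. Likewise there is a problem $P_2$, with root $r_2$, in which $\rho$ pivots from a co-strongly feasible basis $T_2$ to a basis having an outward zero edge. Call these two pivots *exceptional*. Conditions (a) and (b) are invariant under reversal, so we may assume that the type $\tau$ of $\rho$ is one of the five in Lemma 1.

Let $W$ consist of two copies of the vertex-set of $P_1$ and one of $P_2$, with their demands, together with $r$ and three spare vertices, all four of demand zero. Let $x$ be the flow which equals the basic solution of $T_1$ or $T_2$ on each copy. Fix representatives of its blocks. Let $T$ be any shape on $W$ with basic solution $x$ whose zero edges join representatives.

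*Step 1: from $T$ to a trap.* Use Lemma 3 to reach a star. If $\tau$ is $IOO$ or $IIO$, it contains a trap. So assume that $\tau$ is $OIO$, $OII$ or $OOO$.

Suppose that all blocks of a copy of $P_1$ are attached to the centre by outward edges. Then forced steps can *build* $T_1$ on this copy, hanging from the edge $rr_1$. To do so, take the blocks in order of distance from $r_1$, and enter for each the zero edge which is to attach it. The edge of the star at that block is a reverse edge of the cycle. All other zero edges of the cycle lie between $r$ and the tail of the entering edge, and are forward. So each step is forced. Similarly, if all blocks of the copy of $P_2$ are attached by inward edges, forced steps can build $T_2$, hanging from $r_2r$.

We claim that a star with at most one inward edge can be reached. If $\tau_3=O$, apply (6) repeatedly. If $\tau=OII$ and the star has an outward edge, apply (7) repeatedly. If $\tau=OII$ and all edges are inward, build $T_2$ and make its exceptional pivot as an extra step. This creates an outward zero edge, after which Lemma 3 and (7) prove the claim.

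Now two spare vertices $w,z$, and all blocks of one copy of $P_1$, are attached by outward edges. Build $T_1$ on this copy. Let $vp$ be an inward zero edge of $\hat T_1$ with no other inward zero edge between it and $r_1$. Enter $vw$ and $vz$ by forced steps. Then make the exceptional pivot of $P_1$ as an extra step.

If $\tau$ is $OIO$ or $OII$, the shape now contains the trap $\{vp,vw,vz\}$. If $\tau=OOO$, consider the last zero edge on the path from $r$ to $p$. It exists because $rr_1$ is a zero edge, and it is outward by the choice of $vp$. Let $q$ be its tail, and move its head to $p$. The shape then contains the trap $\{qp,vp,vw,vz\}$.

*Step 2: the costs.* Apply Lemma 2, giving each extra step the weight $-\bar c_e$ which it has in $P_1$ or $P_2$. On a copy of $P_i$ in which an extra step occurs, choose $\pi^0$ so that, just before that step, the node numbers are those of $T_i$. The step then has the picture of the exceptional pivot, so it obeys $\rho$. On any other copy of $P_i$, let $\pi^0$ be the node numbers of $T_i$. On the remaining four vertices let $\pi^0=0$.

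We obtain an infinite sequence of pivots obeying $\rho$. Call it, together with its ports and costs, the *plan* for $T$. No cut divides a block of a copy before the extra step in that copy. Hence, in every plan, the edges on which $x$ is positive have their costs from $P_1$ and $P_2$.

*Step 3: an arbitrary initial basis.* There are finitely many shapes $T$. Fix a plan for each, using disjoint sets of ports. Let $V$ consist of $W$ and all these ports, and let $b$ be the resulting demand vector. Let $X$ be the forest formed by the port edges and the edges on which $x$ is positive, with the costs already assigned.

Form $G$ from $X$ by adding many parallel edges for every ordered pair of distinct vertices, enough to carry out any plan while avoiding any given spanning tree outside $X$. Then $G$ is strongly connected.

Let $T_0$ be any feasible basis of this problem. Give the edges of $T_0-X$ a large cost $M$, and pivot by $\rho$, taking entering edges only from $T_0\cup X$. Since $X$ is a forest, for large $M$ this subproblem has no negative directed cycle, and its only optimal basic solution is the flow carried by $X$. Thus either $\rho$ cycles, or it reaches a basis consisting of $X$ and some zero edges of cost $M$.

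Moving the ends of these zero edges to the representatives of their blocks gives one of the shapes $T$, with ports attached. Enter the zero edges of $T$, with the costs prescribed by its plan. These pivots are forced, and their reduced costs are negative when $M$ is large. Then follow the plan, on which the ports of other plans have no effect.

Only the costs on $T_0\cup X$ were seen before the plan was selected, and one value of $M$ serves for all plans. So we have consistently defined a cost vector for which $\rho$ cycles from $T_0$, unused edges having arbitrary costs. Therefore (a) fails, which completes the proof.

## 4. Initial bases

Theorem 1 leaves a rule free on pictures which do not arise at the bases named in (b). One might hope to use this freedom to make initialization unnecessary. This is impossible, even for a larger class of rules.

**Theorem 2.** *There is an integer $N$ with the following property. Let $G$ have $N$ vertices, one of them the root, and one edge for each ordered pair of distinct vertices. Then every leaving rule which depends only on the picture and the names of its vertices cycles, for some $b$, some $c$ and some feasible initial basis.*

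**Proof.** By Lemma 1 and reversal, each of the eight types has a trap. Regard the trap as a whole shape, with $b=0$, and apply Lemma 2.

We first remove the parallel edges. Every step, other than the first three of an expansion, is forced and enters an edge between original vertices. Let this edge instead join two new ports at these vertices. Contracting the port edges gives the same steps and cuts as before. Hence forced steps remain forced, standard triangles are unchanged, and the closed part is still repeatable. No two edges now join the same vertices. Let $k$ bound the number of vertices in the eight graphs so obtained.

Number the vertices of $G$ other than $r$. Colour each triple $u<v<w$ by the three choices which the rule makes on the standard triangle with tree edges $uv,vw$. There are eight colours. By Ramsey's theorem [14], if $N$ is large enough, there are $k$ vertices all of whose triples have the same colour $\tau$.

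Embed the graph constructed for $\tau$, with its root at $r$ and its other vertices among these $k$. The triples of ports of different expansions are disjoint, so we can arrange that $u'<v'<w'$ in each. Make every unused vertex of $G$ a port at $r$. The infinite sequence of pivots then obeys the rule, and the theorem is proved.

In particular, for general linear programs, no memoryless rule prevents cycling from all feasible bases and for all entering choices if it uses only the non-zero entries of the pivot column and the indices, values and costs of the variables concerned.

The entering edges in Theorem 2 can be those chosen by scanning a suitable edge list cyclically and taking the next eligible edge. Start after one pass through the closed part, at a basis which then recurs after every pass. List the entering edges of a pass in their order of entry, followed by all other edges. Each of the latter is either always basic, or never basic and may be given a prohibitive cost.

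We now show that one more bit suffices. Walk from $r$ to $v$ in a feasible basis $T$, with a counter which starts at $1$. On crossing an outward zero edge, add $1$ if the counter is even. On crossing an inward zero edge, add $1$ if it is odd. The final value is the *level* $\ell(v)$.

The level of a zero edge is the level of its end farther from $r$. Outward zero edges have odd levels and inward ones have even levels. The basis is strongly feasible exactly when all levels are $1$.

**Rule 1.** In a degenerate pivot, choose a member of $F$ of greatest level, and among these the one farthest from $r$. In a non-degenerate pivot, use the first rule.

In a degenerate pivot, $F$ consists of the inward zero edges between the apex and the tail of $e$, and the outward zero edges between the apex and the head of $e$. Members of equal level therefore lie on the same side of the cycle, and the choice is unique.

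The choice is determined by the picture and the parity of the level of the apex. This parity is the additional bit. It records whether the last zero edge between $r$ and the apex, if any, is inward. At a strongly feasible basis, Rule 1 is the first rule.

**Theorem 3.** *Rule 1 does not cycle from any feasible basis of* (1).

**Lemma 4.** *A degenerate pivot made by Rule 1 raises the level of no vertex.*

**Proof.** Let $e=uv$ enter and let $f$, of level $k$, leave. Suppose that $f$ is outward, so that $k$ is odd and $f$ lies between the apex and $v$. Only the vertices *below* $f$, that is, separated from $r$ by $f$, acquire new paths from $r$.

The apex has level at most $k$. If $\ell(u)>k$, the path from the apex to $u$ contains a zero edge of level $k+1$. This edge is inward and so belongs to $F$, contrary to the choice of $f$. Hence $\ell(u)\le k$.

Let $P$ be the path in $T$ from $v$ to the head of $f$. By the choice of $f$, every zero edge of $P$ is inward in $T$, and hence outward in $\hat T$. Also $e$ is an outward zero edge of $\hat T$. Since $k$ is odd, each vertex of $P$ has new level at most $k$. Its old level was at least $k$.

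Every other vertex below $f$ is reached from a vertex of $P$ by the same path in both trees. The final value of the counter along a path is a non-decreasing function of its initial value, so the level of this vertex does not rise either.

If $f$ is inward, the same argument applies with inward and outward, odd and even, head and tail, and $u$ and $v$ exchanged.

**Proof of Theorem 3.** Suppose that a sequence of degenerate pivots returns to its first basis. By Lemma 4, all levels are constant during it. Let $k$ be the least level of a leaving edge in the sequence. Normalize $\pi_r=0$, and let $\sigma$ be the sum of $\pi_v$ over the vertices of level $k$.

By (3), a pivot changes just the node numbers below its leaving edge. It lowers them if that edge is outward and raises them if it is inward. A leaving edge of level greater than $k$ has no vertex of level $k$ below it, so $\sigma$ is unchanged. A leaving edge of level $k$ has at least one, so $\sigma$ strictly decreases if $k$ is odd and strictly increases if $k$ is even. Thus $\sigma$ cannot return to its first value, a contradiction.

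## 5. Perturbations

Fix $V$ and $b$. A *shape rule* consists of a family $\mathcal T$ of feasible shapes and a choice of $f\in F$ for each $T\in\mathcal T$ and each entering pair with $F\ne\emptyset$, such that the new shape is again in $\mathcal T$. It may use the whole tree and the names of the vertices, but it ignores costs and does not distinguish parallel edges. Rule 1 is an example, as is the first rule on strongly feasible shapes.

A shape rule is *finite* if it cycles for no graph on $V$, no costs and no initial basis with shape in $\mathcal T$. A set $\mathcal R\subseteq\mathcal T$ is *recurrent* if it is the set of shapes of a closed script obeying the rule.

**Theorem 4.** *A shape rule is finite if and only if, for every recurrent set $\mathcal R$ with at least two members, there is a demand vector $d$ for which the members of $\mathcal R$ are all feasible but do not all have the same basic solution.*

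**Proof.** By (2), if a step with cut $S$ joins two different shapes, they have the same basic solution for $d$ exactly when $d(S)=0$.

Suppose that the condition holds and the rule cycles. By (3), the pivots between two occurrences of a basis give a closed script with positive weights for which $\sum\delta_i\chi(S_i)$ is constant. They are not all renewals, since a renewal lowers the total cost of the tree. So the script has at least two shapes, and we may take $d$ as in the condition. Then $d(S_i)\ge0$ for each $i$, while $\sum\delta_i d(S_i)=0$. Hence every $d(S_i)$ is zero, and all the shapes have the same basic solution for $d$. This is a contradiction.

Conversely, suppose that a recurrent set $\mathcal R$ with at least two members has no such $d$. Take a closed script for $\mathcal R$, delete its renewals, and put $y=\sum\chi(S_i)$. If all members of $\mathcal R$ are feasible for $d$, then every $d(S_i)$ is zero, so $d\cdot y=0$. Propositions 3 and 2 now give an infinite sequence of pivots obeying the rule. This completes the proof.

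If the members of $\mathcal R$ share one basic solution for $b$, the steps among them are thus valid for the perturbed demands $b+\epsilon d$, and at least one becomes non-degenerate. The theorem applies again to any recurrent set on which the perturbed solution is constant. In this sense every finite shape rule is a nested perturbation, like the method of Wolfe [15].

The sufficiency in Theorem 4 is the usual perturbation argument. It parallels the theorem of Jaume and Rote [11] that recursively regular subdivisions are acyclic. In their setting the converse is false, whereas here renewals make it true. The use of linear duality to study closed walks of zero vector sum goes back to Karp, Miller and Winograd [12].

Nesting cannot be avoided. Let $b=0$, let $V$ consist of $p$, $q$ and $2k$ other vertices, and let $d$ be $-k$ at $p$ and $q$ and $1$ elsewhere. The non-empty proper subsets $S$ with $d(S)=0$ form $\binom{2k}{k}$ complementary pairs. Select one set from each pair arbitrarily. Let $\mathcal T$ consist of the shapes $T$ such that each $S(T,f)$ either has positive $d$-value or is selected.

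Since $V$ cannot be split into three non-empty sets of $d$-value zero, a shape feasible for $d$ has at most one edge of zero $d$-flow. Choose leaving edges by the ratio test for $d$. If such an edge leaves, the entering edge inherits its set $S(T,f)$. If it is off the cycle, its set is unchanged. A new such edge arises only from a tie between two edges. The two choices then give complementary sets, and we take the selected one.

This defines a shape rule. It is finite, because cycling would require $d(S_i)=0$ throughout, and then all the cuts $S_i$ would be the same proper subset of $V$.

Every selected set occurs as some $S(T,f)$, as one sees by joining two stars with an edge. So a single demand vector making all of $\mathcal T$ feasible and non-degenerate must be positive on every selected set. The hyperplanes orthogonal to the vectors $\chi(S)$ form only $2^{O(k^2)}$ regions, while there are $2^{\binom{2k}{k}}$ selections. For large $k$, almost none of these rules comes from a single non-degenerate perturbation.

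## 6. The minimum cost flow problem

Suppose that each edge also has a positive upper bound. At a basic solution $x$, reverse every edge whose flow is at its upper bound, negate its cost, and replace its flow by the unused capacity. Degenerate pivots of the upper-bounded simplex method become degenerate pivots of a transshipment problem, with the same sets $F$. The reversed graph stays fixed as long as $x$ does. By Theorem 3, applying Rule 1 to it in degenerate pivots makes the upper-bounded method finite from every feasible basis, however the other ties are broken.

Theorem 2 also carries over. All flows in its examples are $0$ or $1$ and all pivots are degenerate, so every edge may be given the upper bound $2$. Theorems 1 and 4 have been proved here only for (1).
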